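# The Price of Never Losing to Rand-$K$: Sharp Limits for Sparsification from a Shared Sketch

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ARC-Top-$K$ compressor chooses $K$ of the $m$ rows of a gradient from a rank-$r$ Gaussian sketch, in which all rows use the same projection. It was designed to keep the contraction factor $\mu=K/m$ of Rand-$K$ while capturing nearly as much energy as Top-$K$. We determine how far these goals are compatible. First, the published factor $\mu$ is incorrect. For fixed $r$ and $\mu\to0$, the true factor is $(1+o(1))\,\mu\ln\ln(1/\mu)/\ln(1/\mu)$. Second, every rule that reads this sketch and does have factor $\mu$ retains, on some gradient, at most a fraction $8\mu^{2/(r+1)}$ of the Top-$K$ energy. We construct a rule attaining this exponent for every $r$. At $r=1$ the obstruction is not limited to the worst case: a symmetric rule that never loses to Rand-$K$ cannot beat it by more than a factor of two on any gradient with linearly independent rows. These obstructions disappear when the rows are projected independently, at the same communication cost.

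## I. Introduction

In data-parallel learning, $N$ nodes minimize $f=\frac1N\sum_i f_i$ and repeatedly average local matrices:
$$G=\frac1N\sum_{i=1}^N G^{(i)}\in\mathbb R^{m\times n}.$$
Sending only $K$ rows reduces the traffic. If all nodes send the same rows, the average can be computed by All-Reduce.

Chen, Ma, Li, He, Dong and Yuan [1] obtain this agreement with ARC-Top-$K$. The nodes generate one standard Gaussian matrix $V\in\mathbb R^{n\times r}$ and average their products $G^{(i)}V$. Each node then holds the *shared sketch*
$$P=GV\in\mathbb R^{m\times r}.$$
The transmitted rows of $G$ are those indexed by the $K$ longest rows of $P$.

### A. Limitations of Existing Guarantees

Two properties motivate this design. The first is *safety*: on every input, the expected retained energy should be at least that of Rand-$K$. This is asserted in [1, Proposition 2] and supplies the contraction factor in the convergence analysis. The second is *fidelity*: the retained energy should be a good fraction of the energy of the best $K$ rows. For this property, [1] shows that the scores are unbiased and reports experiments, but gives no approximation ratio.

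Unbiasedness concerns one row at a time, whereas selection depends on the joint law of the scores. Under a shared projection, many parallel rows have a single chance to score highly, while orthogonal rows have one chance each. Many short rows can therefore displace long ones. A better reading of the sketch might correct for this effect, which leads to our question.

> **(Question)** *If a rule selects rows from the shared sketch and is **never worse than Rand-$K$**, how much of the **Top-$K$ energy** can it guarantee?*

### B. Main Results

Write $\mu=K/m$ and $\ell=\ln(e/\mu)$.

- **The true contraction factor.** ARC-Top-$K$ is not safe. Its contraction factor is $\Theta\big(\mu\frac{r+\ln\ell}{r+\ell}\big)$ with absolute constants. For fixed $r$ we also find the leading constant (Theorem 1).

- **The price of safety.** The best fidelity $\kappa^\star$ of a safe rule satisfies
$$\frac cr\,\mu^{2/(r+1)}\le\kappa^\star\le 8\,\mu^{2/(r+1)}.\tag{1}$$
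Sketch rank of order $\ell$ is necessary and sufficient for safety with constant fidelity (Theorems 2 and 4).

- **Rigidity at rank one.** For $r=1$ and linearly independent rows, a symmetric safe rule selects no row with probability above $2\mu$, however large that row is. The constant two is optimal (Theorem 3).

Table I compares the compressors. Its last two lines have the same communication cost and the same law for each individual score. The gap between them comes entirely from correlation.

**Table I.** Worst-case guarantees for fixed $r$ as $\mu\to0$.

| Rule | Projection | Contraction factor | Fidelity |
|---|---|---|---|
| Rand-$K$ | none | $\mu$ | $\mu$ |
| ARC-Top-$K$ | shared | $\sim\mu\ln\ell/\ell$ | $\sim\ln\ell/\ell$ |
| Best safe rule | shared | $\mu$ | $\Theta(\mu^{2/(r+1)})$ |
| $K$ largest scores | one per row | $\mu$ | $\Omega(\ln\ell/\ell)$ |

**Notation.** We assume $1\le K<m\le n$. Only the negative results use $m\le n$. The rows of $G$ are $u_j$, their energies are $w_j=\|u_j\|^2$, and $\mathrm{Top}(G)$ is the sum of the $K$ largest energies. The rows of $P$ are $P_j$. We write $[m]=\{1,\dots,m\}$ and $\Psi_r(x)=\mathbb P(\chi_r^2>x)$. The letters $c,C$ denote positive absolute constants that may change between lines.

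## II. Related Works

**Sparsification and Error Feedback.** Top-$K$ and Rand-$K$ are standard contractive compressors [4]. EF21M [3] turns any contraction factor into a convergence rate. The closest work to ours is [1], together with its predecessor GreedyLore [2]. GreedyLore projects each row with its own Gaussian vector and deduces contraction from monotonicity of the selection probabilities. The proof in [1] invokes that monotonicity for a shared projection, where it fails. Our counterexamples do not apply to the independent projections of [2].

**Selection from Sketches.** Sketches have been used to find heavy gradient coordinates [5] and heavy blocks [6]. Recent work studies randomized pivoting with sketched row norms [7] and the loss of rankings under thin projections [8]. To our knowledge, earlier work does not determine the contraction factor of ARC-Top-$K$ or optimize over rules that dominate uniform selection.

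**Similar Tests.** The columns of $P$ are $r$ samples from $\mathcal N(0,GG^\top)$, so selecting rows means comparing variances under unknown correlations. Passing to the sum and difference of two coordinates is due to Pitman [9] and Morgan [10]. Lemmas 2 and 3 follow the classical route from unbiased tests to similar tests and Neyman structure [11, Ch. 4]. The rotation average in Section V is a Rao–Blackwellization.

## III. Limitations of the ARC-Top-$K$ Compressor

**Selection Rules.** A *rule* is a measurable, possibly randomized map from $P$ to a set $\mathcal I\subset[m]$ of size $K$. Its randomness is common to the nodes and independent of $V$. Put
$$\pi_j(P)=\mathbb P(j\in\mathcal I\mid P),\qquad p_j(G)=\mathbb E\,\pi_j(GV),\qquad \mathcal E(G)=\sum_jp_j(G)w_j .$$
The compressor $\mathcal C$ that zeroes the unselected rows satisfies $\mathbb E\|\mathcal C(G)-G\|_F^2=\|G\|_F^2-\mathcal E(G)$.

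**Definition 1.** The *contraction factor* and the *fidelity* of a rule are
$$\alpha=\inf_{G\ne0}\frac{\mathcal E(G)}{\|G\|_F^2},\qquad \kappa=\inf_{G\neq0}\frac{\mathcal E(G)}{\mathrm{Top}(G)}.$$
The rule is *safe* if $\alpha\ge\mu$. The supremum of $\kappa$ over safe rules is $\kappa^\star$.

We always have $\mu\kappa\le\alpha\le\mu$. The first inequality follows from $\mathrm{Top}(G)\ge\mu\|G\|_F^2$, and the second from taking rows of equal energy.

We use Gaussian concentration [12, Theorem 5.6]: a $b$-Lipschitz function $Y$ of a standard Gaussian vector satisfies $\mathbb P(Y>\mathbb EY+\tau)\le e^{-\tau^2/(2b^2)}$. We also use $\mathbb Ee^{\theta\chi_d^2}=(1-2\theta)^{-d/2}$ for $\theta<1/2$, the resulting Chernoff bounds
$$\mathbb P(\chi_d^2\le d/100)\le(e/100)^{d/2}<0.17,\qquad \Psi_d(x)\le2^{d/2}e^{-x/4},\tag{2}$$
and the normal tail estimate
$$\Psi_r(x)\ge\Psi_1(x)\ge c\,e^{-x/2}/\sqrt x\qquad(x\ge1).\tag{3}$$
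The results of this section hold for any tie-breaking.

**ARC-Top-$K$ Can Lose to Rand-$K$.** This already happens at $\mu=0.2$ and $r=4$, the values used in the experiments of [1].

> **Proposition 1.** If $\mu\neq1/2$, then ARC-Top-$K$ is not safe for any $r$. For $m=5$, $K=1$ and $r=4$, it has $\alpha<0.19$.

*Proof.* Let $u_1=\sqrt a\,e_1$ and let all other rows be $e_2$. Almost surely, row 1 is selected exactly when $a\chi>\chi'$, where $\chi,\chi'$ are independent $\chi_r^2$ variables. Hence
$$\mathcal E(G)-\mu\|G\|_F^2=(a-1)\big(\mathbb P(a\chi>\chi')-\mu\big).$$
The probability tends to $1/2$ as $a\to1$, so this difference is negative on one side of $a=1$.

For $r=4$ the probability is $3t^2-2t^3$ with $t=a/(1+a)$. At $a=2/3$ it equals $0.352$. With $m=5$ and $K=1$ we get $\mathcal E(G)/\|G\|_F^2=2.648/14<0.19$. ∎

In the numerical example, the shortest row is selected with probability $0.352$, while the other four average $0.162$. This contradicts the monotonicity used in [1].

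**The Sharp Contraction Factor.** The next lemma limits the loss. If light rows typically score highly, the selected rows must carry some energy. Otherwise, concentration keeps the light rows low and heavy rows are selected often enough.

**Lemma 1.** Let $q=(\sqrt r+\sqrt{2\ell})^2$. For all $y,\tau>0$ and $\zeta,\lambda\in(0,1)$, ARC-Top-$K$ satisfies
$$\kappa\ge\min\left\{\frac{(1-\zeta)^2y^2}{q},\ \ \lambda\zeta\left[\zeta\,\Psi_r\!\left(\frac{(y+\tau)^2}{1-\zeta}\right)-e^{-\tau^2/(2\lambda)}\right]\right\}.$$

*Proof.* Normalize $\mathrm{Top}(G)=K$, and let $J$ index $K$ heaviest rows. Write $\|P_j\|^2=w_j\chi_j$ with $\chi_j\sim\chi_r^2$, using auxiliary variables for zero rows. For $0<\theta<1/2$, Jensen's inequality gives
$$\exp\Big(\frac\theta K\,\mathbb E\sum_{j\in\mathcal I}\chi_j\Big)\le\frac1K\sum_{j=1}^m\mathbb Ee^{\theta\chi_j}\le\exp\Big(\ell+\frac{r\theta}{1-2\theta}\Big).$$
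Optimizing $\theta$ yields $\mathbb E\sum_{j\in\mathcal I}\chi_j\le Kq$. By Cauchy–Schwarz,
$$\Big(\mathbb E\sum_{j\in\mathcal I}\|P_j\|\Big)^2\le Kq\,\mathcal E(G).\tag{4}$$

Let $k=\lceil(1-\zeta)K\rceil$, and let $Y$ be the $k$-th largest of the numbers $\|P_j\|\mathbf 1\{w_j\le\lambda\}$. Then $\sum_{j\in\mathcal I}\|P_j\|\ge kY$. If $\mathbb EY\ge y$, inequality (4) gives the first bound.

Suppose instead that $\mathbb EY<y$. Since $Y$ is $\sqrt\lambda$-Lipschitz in $V$, we have $Y\le y+\tau$ except with probability $e^{-\tau^2/(2\lambda)}$. Put
$$U=\{j:\|P_j\|>y+\tau\},\qquad W=\sum_{j\in J\cap U}w_j\le K.$$
On the event $Y\le y+\tau$, the retained energy is at least $\lambda\zeta W$:

- If $|U|\le K$, then $U\subset\mathcal I$, and the retained energy is at least $W$.
- If $|U|>K$, then $\mathcal I\subset U$. At least $K-k+1\ge\zeta K$ selected rows then have energy above $\lambda$.

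Thus $\mathcal E(G)\ge\lambda\zeta\big(\mathbb EW-Ke^{-\tau^2/(2\lambda)}\big)$. The rows of $J$ with $w_j\ge1-\zeta$ have total energy at least $\zeta K$. Hence $\mathbb EW\ge\zeta K\,\Psi_r\big((y+\tau)^2/(1-\zeta)\big)$, which gives the second bound. ∎

> **Theorem 1 (Contraction of ARC-Top-$K$).** ARC-Top-$K$ satisfies
> $$c\,\frac{r+\ln\ell}{r+\ell}\le\kappa\le\frac\alpha\mu\le C\,\frac{r+\ln\ell}{r+\ell}.$$
> For fixed $r$ and $\mu\to0$, both $\kappa$ and $\alpha/\mu$ equal $(1+o(1))\ln\ell/\ell$, uniformly in $K$.

*Proof.* *Lower bound.* Apply Lemma 1 with $\zeta=1/2$, $y=\tau=\sqrt{r/800}$ and $\lambda=1/3200$. By (2), the bracket is at least $0.415-e^{-2}>0$. Hence $\kappa\ge cr/(r+\ell)$.

For large $\ell$, fix $\zeta$ and take $\tau=1$, $\lambda=(\ln\ell)^{-2}$ and $y=(1-\zeta)\sqrt{2\ln\ell}-1$. By (3), the second term of the minimum is at least $\ell^{-1+\zeta-o(1)}$, which eventually exceeds the first. Since $\zeta$ is arbitrary,
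$$\kappa\ge(2-o(1))\ln\ell/q,$$
uniformly in $r$. These two estimates give both lower bounds.

*Upper bound.* For large $\ell$, put
$$b=\lfloor1/(\mu\ell)\rfloor,\qquad x=2\ell-8\ln\ell,\qquad v=(\sqrt r+\sqrt{2\ln\ell})^2,\qquad\epsilon=v/x.$$
Let $G$ contain $K$ copies of each of $\sqrt\epsilon\,e_1,\dots,\sqrt\epsilon\,e_b$, with all remaining rows equal to $e_{b+1}$. Then $\|G\|_F^2\ge(1-1/\ell)m$.

The variables $\chi_i=\|e_iV\|^2$ are independent. Gaussian concentration gives $\mathbb P(\chi_{b+1}>v)\le1/\ell$. By (3),
$$\mathbb P\big(\max_{i\le b}\chi_i\le x\big)\le e^{-b\Psi_1(x)}\le e^{-c\ell^{5/2}}.$$
Outside these two events, some $K$ rows outscore every copy of $e_{b+1}$, so the retained energy is $K\epsilon$. It never exceeds $K(1+\epsilon)$. Since $\epsilon\ge\ln\ell/\ell$, we obtain
$$\frac\alpha\mu\le\frac{\epsilon+1/\ell+e^{-c\ell^{5/2}}}{1-1/\ell}=(1+o(1))\frac{(\sqrt r+\sqrt{2\ln\ell})^2}{2\ell},$$
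uniformly in $r$. If $\ell$ is bounded or $r\ge\ell$, use $\alpha\le\mu$ instead. ∎

## IV. Limitations of the Shared Sketch

ARC-Top-$K$ misses safety by a logarithmic factor. We now show that any rule which restores safety loses a polynomial factor in fidelity.

**Safety Forces Exact Identities.** We need two lemmas.

**Lemma 2.** Let the rule be safe, and let all rows of $G$ have energy $w>0$. Suppose the span of the rows in $S\subset[m]$ meets the span of the other rows only at zero. Then $\sum_{j\in S}p_j(G)=\mu|S|$.

*Proof.* Multiply the rows in $S$ by $\sqrt a$ to obtain $G_a$. Safety gives
$$0\le\mathcal E(G_a)-\mu\|G_a\|_F^2=(a-1)w\Big(\sum_{j\in S}p_j(G_a)-\mu|S|\Big).$$
By the span condition, the column space of $G_a$ is the direct sum of the column spaces of its two blocks. It does not depend on $a>0$. The columns of $G_aV$ are nondegenerate Gaussians on this fixed space, so their law is continuous in $a$ in total variation. Let $a\to1$ from both sides. ∎

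**Lemma 3.** Let $\phi$ be bounded and measurable on $\mathbb R^r\times\mathbb R^r$, and write $z_\pm=x\pm y$. Suppose $\mathbb E\phi(x,y)=0$ whenever $z_+\sim\mathcal N(0,a_+I)$ and $z_-\sim\mathcal N(0,a_-I)$ are independent and $a_\pm>0$. Then, for almost every pair of lengths $(\|z_+\|,\|z_-\|)$, the average of $\phi$ over independent uniform directions of $z_\pm$ is zero.

*Proof.* Let $\bar\phi(s_+,s_-)$ be this average at squared lengths $s_\pm$. By hypothesis, the Laplace transform of $\bar\phi(s_+,s_-)(s_+s_-)^{r/2-1}$ vanishes on $(0,\infty)^2$. Uniqueness of Laplace transforms gives the claim. ∎

**Safe Rules Have Polynomially Small Fidelity.** A *two-block matrix* has its first $K$ rows equal to a vector $u$ and the others equal to a vector $u'$. Its sketch is determined by $x=uV$ and $y=u'V$. Define $\phi(x,y)=\frac1K\sum_{j\le K}\pi_j(P)\in[0,1]$. Then
$$\mathcal E(G)/K=\|u\|^2\,\mathbb E\phi+\|u'\|^2(1-\mathbb E\phi).\tag{5}$$

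> **Theorem 2 (Price of Safety).** Every safe rule has $\kappa\le8\mu^{2/(r+1)}$.

*Proof.* The vectors $u,u'=(\sqrt{a_+}\,e_1\pm\sqrt{a_-}\,e_2)/2$ are linearly independent and have equal norms. Lemma 2 gives $\mathbb E\phi=\mu$ for all $a_\pm>0$. By Lemma 3, applied to $\phi-\mu$, the directional average of $\phi$ is $\mu$ for almost all lengths.

Now take $u=e_1$ and $u'=\sqrt\epsilon\,e_2$, with $0<\epsilon\le1$. The density of $(x,y)$ is proportional to $\exp(-\|x\|^2/2-\|y\|^2/(2\epsilon))$. Let $\theta$ be the angle between $z_+$ and $z_-$. Given the lengths, the directions have density $e^{-\beta(1-\cos\theta)}/Z$ with respect to the uniform law. Here $Z$ is the normalizing constant, and
$$\beta=\frac{1-\epsilon}{4\epsilon}\|z_+\|\|z_-\|\le\frac R{4\epsilon},\qquad R=\frac{\|z_+\|^2+\|z_-\|^2}2=\|x\|^2+\|y\|^2.$$

For uniform directions and $0<\lambda\le1$,
$$\mathbb P(\theta\le\lambda\pi/2)\ge\lambda^{r-1}/2.$$
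For $r=1$ this holds because $\theta$ is uniform on $\{0,\pi\}$. For $r\ge2$, the density of $\theta$ is proportional to $\sin^{r-2}\theta$, and $\sin(\lambda\theta)\ge\lambda\sin\theta$ on $[0,\pi/2]$.

Take $\lambda^2=\epsilon/2$. When $\theta\le\lambda\pi/2$, we have $\beta(1-\cos\theta)\le\pi^2R/64\le R/6$. So the conditional density is at most
$$1/Z\le2(2/\epsilon)^{(r-1)/2}e^{R/6}.$$
Since $\phi$ is nonnegative with directional average $\mu$, and $\mathbb Ee^{R/6}\le(3/2)^r$,
$$\mathbb E\phi\le3\mu\,(4.5/\epsilon)^{(r-1)/2}.$$
By (5), $\kappa\le\epsilon+\mathbb E\phi$. Choosing $\epsilon=4.5\mu^{2/(r+1)}$ gives $\kappa\le7.5\mu^{2/(r+1)}$. If this $\epsilon$ exceeds one, the theorem is trivial. ∎

**Rank-One Safe Rules Are Rigid.** Call a rule *symmetric* if permuting the rows of $P$ permutes the $\pi_j(P)$ in the same way. Any rule can be symmetrized by a uniformly random relabeling. This preserves safety and does not decrease fidelity.

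> **Theorem 3 (Factor Two).** Let $r=1$ and let the rule be safe and symmetric. If $G$ has linearly independent rows, then $p_j(G)\le2\mu$ for every $j$, and hence $\mathcal E(G)\le2\mu\|G\|_F^2$. In particular, $\mu\le\kappa^\star\le2\mu$.

*Proof.* Here $P\sim\mathcal N(0,\Sigma)$ with $\Sigma=GG^\top\succ0$. Averaging the rule over $\pm P$ changes no $p_j$, so assume that $\pi$ is even. Choose $\epsilon>0$ with $\Sigma\succeq\epsilon I$, and set
$$\Phi(x)=\mathbb E\,\pi_1(x+\sqrt\epsilon\,z)-\mu,\qquad z\sim\mathcal N(0,I_m).$$
This function is even, symmetric in $x_2,\dots,x_m$, and at least $-\mu$. As a Gaussian smoothing of a bounded function, it has bounded derivatives of every order and equals its Taylor series everywhere. We show that it is a sum of pairwise comparisons.

*Step 1: vanishing derivatives.* Write $\mathbb E_S$ for expectation under $\mathcal N(0,S)$. Lemma 2, applied to a matrix whose rows have Gram matrix $S+\epsilon I$, gives
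$$\mathbb E_S\Phi=0\quad\text{for every }S\succeq0\text{ with constant diagonal.}\tag{6}$$
We can differentiate (6) repeatedly at positive definite $S$, in any symmetric direction $H$ with constant diagonal, using the heat equation
$$\frac d{dt}\mathbb E_{S+tH}\Phi=\frac12\sum_{a,b}H_{ab}\,\mathbb E_{S+tH}\,\partial_a\partial_b\Phi.$$
Let $\mathcal A$ be the algebra generated by the Laplacian $\Delta$ and the operators $\partial_a\partial_b$ with $a\ne b$. Differentiating and then letting $S\to0$ shows that $(\mathcal D\Phi)(0)=0$ for all $\mathcal D\in\mathcal A$.

*Step 2: three variables.* We claim that $\partial^\nu\in\mathcal A$ whenever the multi-index $\nu$ has even order $|\nu|$ and at least three nonzero entries. Induct on its largest entry $\nu_a$.

If $\nu_a\le|\nu|/2$, list the factors by index and pair position $i$ with position $i+|\nu|/2$. Every pair has distinct indices, so $\partial^\nu\in\mathcal A$.

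Otherwise $\nu_a\ge2+\sum_{b\ne a}\nu_b$. Hence $\nu_a\ge4$, and $\nu_a\ge\nu_b+3$ for all $b\neq a$. Write
$$\partial^\nu=\partial^{\nu-2e_a}\Delta-\sum_{b\ne a}\partial^{\nu-2e_a+2e_b}.$$
Each multi-index on the right has even order, at least three nonzero entries, and a smaller largest entry. This proves the claim.

*Step 3: two variables.* Let $a,b\ne1$ be distinct, and let $i,k\ge1$ with $i+k$ even. The operator $\partial_a^i\partial_b^k+\partial_a^k\partial_b^i$ is symmetric and of even order. It is therefore $\partial_a\partial_b$ times a polynomial in $\partial_a\partial_b$ and $\partial_a^2+\partial_b^2$. Replacing $\partial_a^2+\partial_b^2$ by $\Delta$ changes it only by terms covered by Step 2, so it lies in $\mathcal A$. Symmetry of $\Phi$ now gives $\partial_a^i\partial_b^k\Phi(0)=0$.

*Step 4: antisymmetry.* By evenness and Steps 1–3, the Taylor series of $\Phi$ contains only monomials $x_1^ix_j^k$. By symmetry,
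$$\Phi(x)=\frac1{m-1}\sum_{j=2}^m\psi(x_1,x_j),\qquad\psi(s,t)=\Phi(s,t,\dots,t).$$
By (6), $\psi$ has mean zero under every centered bivariate Gaussian with equal variances. Lemma 3, continuity and evenness give $\psi(s,t)=-\psi(t,s)$. Since $\psi\ge-\mu$, it follows that $\psi\le\mu$, and so $\Phi\le\mu$. Therefore
$$p_1(G)=\mu+\mathbb E_{\Sigma-\epsilon I}\Phi\le2\mu.$$
The same holds for each row.

Finally, take orthogonal rows and let all energies except one tend to zero. This gives $\kappa^\star\le2\mu$. Rand-$K$ gives $\kappa^\star\ge\mu$. ∎

The bound $p_j\le2\mu$ is sharp when $2K\le m$. Draw $K$ disjoint pairs uniformly and keep the higher score in each pair. If $w_j>w_k$, then $P_j+P_k$ and $P_j-P_k$ are positively correlated Gaussians, so $P_j^2>P_k^2$ with probability above $1/2$. The rule is therefore safe. As one row becomes dominant, its selection probability tends to $2\mu$.

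**Approximate Safety Is Also Costly.** Theorem 2 concerns exactly safe rules that, like ARC-Top-$K$, use $V$ only through $P$. A slightly weaker bound holds without either restriction.

> **Proposition 2.** Let $V\in\mathbb R^{n\times r}$ have any distribution that does not depend on $G$, and let the rule read both $P$ and $V$. If $\alpha\ge(1-\delta)\mu$ with $\delta\ge0$, then $\kappa\le41(\mu+\delta)^{2/(r+2)}$.

*Proof.* We may assume $\mu+\delta<1$. For a two-block matrix with $\|u\|^2\le\|u'\|^2/2$, equation (5) and the hypothesis give $\mathbb E\phi\le\mu+2\delta$.

Now draw $u\sim\mathcal N(0,I_n/8)$ and $u'\sim\mathcal N(0,\epsilon I_n)$ independently. For independent $\chi_n^2$ variables $\chi,\chi'$, Chebyshev's inequality gives
$$\mathbb P(\chi>4\chi')\le34/(9n)\le4\mu.$$
At $\epsilon=1$, the overall mean of $\phi$ is therefore at most $5(\mu+\delta)$.

Given $V$, the vector $y$ is Gaussian on a space of dimension at most $r$. Passing to $\epsilon\le1$ multiplies its density by at most $\epsilon^{-r/2}$. Also, $\|u'\|^2\le32\epsilon\|u\|^2$ except with probability $4\mu$. Averaging (5), and using $\mathrm{Top}(G)\ge K\|u\|^2$ and $\kappa\le1$, gives
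$$\kappa\le5(\mu+\delta)\epsilon^{-r/2}+32\epsilon+4\mu.$$
Take $\epsilon=(\mu+\delta)^{2/(r+2)}$. ∎

**Sharing Is the Cause.** Following GreedyLore [2], one can instead set $P_j=u_jV_j$ with independent standard Gaussian matrices $V_j\in\mathbb R^{n\times r}$. This needs more pseudorandom numbers, but the sketch still has $mr$ entries. The safety part below is the argument of [2], and the fidelity part comes from Lemma 1.

> **Proposition 3.** With independent projections, selecting the $K$ largest scores is safe and satisfies the lower bounds on $\kappa$ in Theorem 1.

*Proof.* Lemma 1 used only the marginal laws of the scores and the Lipschitz property. Both persist, with $(V_1,\dots,V_m)$ in place of $V$.

For safety, assume that more than $K$ rows are nonzero, since otherwise nothing is lost. The scores are $w_j\chi_j$ with i.i.d. $\chi_j$. Suppose $w_j\ge w_k$. Exchanging $\chi_j$ and $\chi_k$ maps each outcome that selects $k$ but not $j$ to one that selects $j$ but not $k$. Hence $p_j\ge p_k$, and Chebyshev's sum inequality gives $\sum_jp_jw_j\ge\mu\sum_jw_j$. ∎

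## V. A Safe Compressor with the Optimal Exponent

We return to the shared sketch and show that the exponent in Theorem 2 is attained. We first treat $K=1$, and write $\bar w=\frac1m\sum_jw_j$.

**Compressor Design.** Write $r=h+s$ with integers $1\le s\le h$. Let $A_j$ be the squared norm of the first $h$ entries of $P_j$, and let $Z_j$ be that of the last $s$ entries. For $B\in[m]$, let the *candidate set* $\mathcal T$ index the $B$ largest $A_j$, with ties broken by index. Put $t=10^{-5}(B/m)^{2/h}$ and
$$D_{jk}(P)=\mathbf 1\{j\in\mathcal T\}\big(\mathbf 1\{tZ_j>A_k\}-\mathbf 1\{tZ_k>A_k\}\big).$$

This quantity moves probability from row $k$ to candidate $j$. The first term pays $j$ when its fresh score is far above the score of $k$. The second refunds what $k$ would have won against itself. Transfers between rows of equal energy thus have mean zero, whatever the correlations.

The refunds could make a probability negative. We prevent this by averaging over a Haar-distributed orthogonal matrix $O\in\mathbb R^{r\times r}$:
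$$\pi^B_j(P)=\frac1m+\frac1{2Bm}\sum_{k=1}^m\mathbb E_O\big[D_{jk}(PO)-D_{kj}(PO)\big].\tag{7}$$

**The Rule Is Safe.** Let $\mathcal F$ be generated by the first $h$ columns of $V$. Put $Q_{jk}=\mathbb P(tZ_j>A_k\mid\mathcal F)$.

**Lemma 4.** For every $P$, formula (7) defines a probability vector. Its expected retained energy is
$$\mathcal E_B(G)=\bar w+\frac1{2Bm}\,\mathbb E\sum_{j\in\mathcal T}\sum_{k=1}^m(w_j-w_k)(Q_{jk}-Q_{kk}),\tag{8}$$
and every summand is nonnegative. Moreover, $\mathbb EQ_{kk}\le0.01$.

*Proof.* For independent chi-squared variables,
$$\mathbb P(t\chi_s^2>\chi_h^2)\le\mathbb Ee^{(\chi_s^2-\chi_h^2/t)/4}\le(4t)^{h/2}\le0.01B/m.\tag{9}$$
This bounds $\mathbb EQ_{kk}$.

For fixed $P$, each nonzero row of $PO$ has a uniform direction. So (9) also bounds the probability over $O$ that $tZ_k>A_k$. Consequently $\sum_k\mathbb E_OD_{jk}(PO)\ge-B$. Since $|\mathcal T|=B$, we also have $\sum_kD_{kj}\le B$. Thus $\pi_j^B\ge0$. The transfers cancel when summed over $j$, so $\sum_j\pi_j^B=1$.

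Since $VO$ has the law of $V$, we get
$$\mathcal E_B(G)=\bar w+\frac1{2Bm}\sum_{j,k}(w_j-w_k)\,\mathbb ED_{jk}(GV).$$
Conditioning on $\mathcal F$ gives (8). Given $\mathcal F$, the variable $Z_j$ has the law of $w_j\chi_s^2$. Hence $Q_{jk}$ is a nondecreasing function of $w_j$, and each summand is nonnegative. ∎

**The Rule Finds Heavy Rows.** Many light rows may crowd a small candidate set, so we mix over its size. Put
$$\rho=m^{-2/(h+2)},\qquad B_0=\lceil1/\rho\rceil\le m,\qquad B_i=2^{hi}B_0.$$
Then
$$(B_i/m)^{2/h}\ge4^i\rho.\tag{10}$$
Give weight $\omega_i=4^{i-1}\rho$ to each $i\ge1$ with $B_i\le m$. By (10), these weights sum to at most $1/3$. Give the remaining weight $\omega_0\ge2/3$ to $i=0$.

**Lemma 5.** The rule $\sum_i\omega_i\pi^{B_i}$ is safe and has expected retained energy at least $c\,(s/h)\,\rho\max_jw_j$.

*Proof.* Safety follows from Lemma 4. Normalize $\max_jw_j=1$. We may assume
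$$\bar w\le10^{-13}(s/h)\rho,\tag{11}$$
since otherwise safety already gives the claim.

*Choice of scale.* Let $M_i=|\{j:w_j\ge4^{-i}\}|$ for $i\ge0$. Fix the largest $i$ with $M_i\ge B_i$, or take $i=0$ if there is none. Then $B_i\le m$, and $M_{i'}<B_{i'}$ for all $i'>i$. We analyze $\pi^B$ with $B=B_i$. Put
$$M=\min(M_i,B)\ge1,\qquad\lambda=4^{-i-6},\qquad x=4^{-i}h/100.$$
By (10), $t\lambda\ge10^{-9}\rho$. By (11), $\bar w\le10^{-4}(s/h)t\lambda$.

Call row $j$ *heavy* if $w_j\ge\lambda$. Call row $k$ *weak* if
$$w_k\le\lambda/2,\qquad A_k\le st\lambda/100,\qquad Q_{kk}\le1/2.$$
Consider three events in $\mathcal F$.

*(a) At least half of the $M$ heaviest rows have $A_j>x$.* Each of these rows has energy at least $4^{-i}$, so by (2) it fails this inequality with probability at most $0.17$. By Markov's inequality, (a) fails with probability at most $0.34$.

*(b) At most $B/2$ non-heavy rows have $A_j>x$.* For $d\ge6$, fewer than $2^{h(d+1)}B$ rows have energy in $[4^{-i-d-1},4^{-i-d})$. By (2), the expected number of non-heavy rows with $A_j>x$ is at most
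$$B\sum_{d\ge6}\big(2^{d+3/2}e^{-4^d/400}\big)^h\le0.01B.$$
So (b) fails with probability at most $0.02$.

*(c) At least $m/2$ rows are weak.* Choose $k$ uniformly. By Markov's inequality, the three defining conditions fail with probabilities at most
$$\frac{2\bar w}\lambda\le0.01,\qquad\frac{100h\bar w}{st\lambda}\le0.01,\qquad0.02.$$
The expected fraction of rows that are not weak is thus at most $0.04$. So (c) fails with probability at most $0.08$.

*The gain.* All three events hold with probability at least $1/2$. When they do, $\mathcal T$ contains at least $M/2$ heavy rows. Indeed, if at most $B$ rows have $A_j>x$, all of them lie in $\mathcal T$, and (a) applies. Otherwise every member of $\mathcal T$ has $A_j>x$, and (b) applies.

For heavy $j$ and weak $k$, inequality (2) gives $Q_{jk}\ge0.83$. The corresponding summand in (8) is therefore at least $\lambda/8$. All other summands are nonnegative, so
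$$\mathcal E_B(G)\ge\frac1{2Bm}\cdot\frac12\cdot\frac M2\cdot\frac m2\cdot\frac\lambda8=\frac{M\lambda}{128B}.$$
If $i\ge1$, then $M=B$ and $\omega_i\lambda=4^{-7}\rho$. If $i=0$, then $B\le2/\rho$, $\lambda=4^{-6}$ and $\omega_0\ge2/3$. In both cases $\omega_i\mathcal E_B(G)\ge c\rho$. ∎

General $K$ reduces to $K=1$ by random grouping.

> **Algorithm 1 (Safe selection).**
>
> 1. Compute $P=\frac1N\sum_iG^{(i)}V$ by All-Reduce.
> 2. Using common randomness, draw $K$ disjoint groups of $b=\lfloor m/K\rfloor$ rows uniformly.
> 3. Select one row from each group by the rule of Lemma 5, with $b$ in place of $m$.
> 4. Average the selected rows by All-Reduce.

> **Theorem 4 (Attainment).** For all $1\le s\le h$ with $h+s=r$, Algorithm 1 is safe and satisfies
> $$\kappa\ge c\,\frac sh\,\mu^{2/(h+2)}.$$

*Proof.* Given the groups, each contributes at least its mean energy in expectation. Averaging over the groups gives $\mathcal E(G)\ge K\bar w=\mu\|G\|_F^2$.

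Let $J$ index $K$ heaviest rows. Each $j\in J$ belongs to some group with probability $Kb/m\ge1/2$. Given this, the number $X$ of other members of $J$ in its group has mean $(K-1)(b-1)/(m-1)\le1$. By Jensen's inequality, $\mathbb E[1/(1+X)]\ge1/2$.

The largest energy in a group is at least the average over its members from $J$. The expected sum of the group maxima is therefore at least $\mathrm{Top}(G)/4$. Now apply Lemma 5 and $b\le1/\mu$. ∎

For $r\ge2$, the choice $s=1$ gives the lower bound in (1). For $r=1$, Rand-$K$ gives it.

**Communication Cost.** Algorithm 1 performs the same two All-Reduce operations as ARC-Top-$K$. In the accounting of [1], they cost $2Kn+2mr$ entries. If $r\ge\max(2,\ell)$, the choice $s=\lfloor r/2\rfloor$ gives $\kappa\ge c$. Conversely, Theorem 2 shows that a safe rule with fidelity $\kappa$ needs
$$r+1\ge\frac{2\ln(1/\mu)}{\ln(8/\kappa)}.$$
Safety with constant fidelity therefore takes $\Theta(m\ell)$ entries of shared sketch.

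The purpose of Algorithm 1 is to identify the optimum. Its constants are not optimized, and we make no efficiency claim for the integral in (7).

## VI. Convergence with Error Feedback

The linear speedup claimed in [1] survives the correction. Let $\Pi_{\mathcal I}$ keep the rows in $\mathcal I$ and zero the others. EF21M iterates
$$\begin{aligned}
H_t^{(i)}&=(1-\eta)H_{t-1}^{(i)}+\eta\nabla F_i(X_t,\xi_t^{(i)}),\\
G_t^{(i)}&=G_{t-1}^{(i)}+\Pi_{\mathcal I_t}\big(H_t^{(i)}-G_{t-1}^{(i)}\big),\\
X_{t+1}&=X_t-\frac\gamma N\sum_iG_t^{(i)}.
\end{aligned}$$
The set $\mathcal I_t$ is chosen from a fresh sketch of $\frac1N\sum_i(H_t^{(i)}-G_{t-1}^{(i)})$.

**Assumption 1.** The function $f$ is $L$-smooth and $\delta_0=f(X_0)-\inf f<\infty$. The stochastic gradients $\nabla F_i$ are unbiased for $\nabla f_i$, use independent samples, and have variance at most $\sigma^2$. Initially $H_0^{(i)}=G_0^{(i)}=\nabla f_i(X_0)$.

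> **Corollary 1.** Under Assumption 1, for a rule with contraction factor $\alpha>0$ and suitable $\gamma,\eta$,
> $$\frac1T\sum_{t<T}\mathbb E\|\nabla f(X_t)\|_F^2=O\left(\frac{L\delta_0}{\alpha T}+\sqrt{\frac{L\delta_0\sigma^2}{NT}}\right).$$
> For ARC-Top-$K$, $\alpha\ge c\mu(r+\ln\ell)/(r+\ell)$. For Algorithm 1 and the rule of Proposition 3, $\alpha=\mu$.

*Proof.* For $N=1$, the displayed bound is [3, Theorem 2], which holds for every compressor with contraction factor $\alpha$. Since $\Pi_{\mathcal I_t}$ is linear and common to all nodes, the node averages follow that single-node recursion with variance at most $\sigma^2/N$. The values of $\alpha$ come from Theorems 1 and 4 and Proposition 3. ∎

## VII. Conclusion

A shared Gaussian sketch of fixed rank cannot combine the guarantee of Rand-$K$ with the energy capture of Top-$K$. Ranking the scores loses a factor $(1+o(1))\,\ell/\ln\ell$ against both. Keeping the guarantee of Rand-$K$ makes the best possible fidelity $\Theta(\mu^{2/(r+1)})$. For an implementation, the simplest remedy is to project the rows independently.

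Three questions remain open: the factor $r$ between the two sides of (1), the optimal exponent for rules that also read $V$, and whether the logarithmic loss of ARC-Top-$K$ is realized along an EF21M trajectory.
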